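# Dynamics-agnostic node orderings for coherence identification and model reduction in network systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of coherence identification can be done before the node dynamics are known. For every connected, undirected, weighted graph on $n$ nodes, we construct $\mathcal O(\log n)$ node orderings from the Laplacian alone. For all node sizes and every $k<n$, one of these orderings can be cut into at most $7k$ segments whose coherence, measured by a Poincaré inequality, is within a factor $\mathcal O(\log^5 n)$ of the best possible for $k$ groups. Each single ordering achieves this with $\mathcal O(k\log n)$ segments. If the dynamics satisfy a fixed sector condition on a frequency band, aggregating the segments gives a reduced network with size-weighted error $\mathcal O(\sqrt{e_k}\log^{5/2}n)$ on that band, where $e_k$ is the error of the best rank-$k$ model. The proof builds trees whose eigenvalue counts approximate those of the graph for all node sizes at once. We also show that a logarithmic loss in coherence is unavoidable, and that the Fiedler ordering can lose a factor of order $\sqrt n$.

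## I. Introduction

A group of nodes in a dynamic network is coherent when its members respond to disturbances in nearly the same way. Such a group can be replaced by one aggregate node, which is the basis of many reduced models of power and consensus networks.

Slow coherency theory [4], [5] finds the groups from the slow eigenvectors of $M^{-1}L$, where $L$ is the Laplacian and $M$ collects the machine inertias. Clustering-based model reduction [6] likewise starts from given node dynamics, and the guarantees for spectral partitioning [7], [8] concern one fixed weighting of the nodes. In these approaches, the groups have to be found anew when the machines change.

Building on the frequency-domain analysis in [3], Min and Mallada [1], [2] proposed to cluster with $L$ alone, and to use the dynamics only when aggregating. They justify this dynamic-agnostic procedure for weighted stochastic block models with uniformly bounded inverse node dynamics. Some restriction is necessary. If two nodes of one group carry very large machines, they swing against each other and the group is no longer coherent.

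This raises a question: *on an arbitrary graph, with nodes of arbitrarily different sizes, what can the graph alone say about the coherent groups?*

In this paper, we show that although the graph does not determine the groups, it determines a few orderings of the nodes in which the groups can be taken to be consecutive segments. The dynamics are needed only to select an ordering and place the break points. With at most $7k$ segments, the partition is within a polylogarithmic factor of a bound that no $k$ groups can exceed. One ordering serves all dynamics if $\mathcal O(k\log n)$ segments are allowed. There is no assumption of a spectral gap, and the factors depend on neither the edge weights nor the node sizes. The main step replaces the graph by trees that approximately preserve the eigenvalue counts of $M^{-1}L$ for every $M$.

The closest precedents come from other areas. In Euclidean space, one system of dyadic cubes yields approximations and eigenvalue estimates for broad classes of weights [9], [10]. Locality-sensitive orderings [16] do a similar job for distances. For general graphs, Räcke's trees [11]–[13] preserve all cuts up to polylogarithmic factors, and they have been used as preconditioners [14]. Cuts do not determine eigenvalues, however. A path and a balanced binary tree over it have the same cuts up to $\mathcal O(\log n)$, but their algebraic connectivities have orders $n^{-2}$ and $n^{-1}$. Our recursion adapts the two-cut step of Räcke, Shah and Täubig [12] to quadratic energies, and it duplicates nodes as in the clan embeddings of Filtser and Le [15]. We know of no earlier published ordering or tree with polylogarithmic spectral guarantees for all node sizes on arbitrary graphs.

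Section II relates coherent partitions to reduced models. Section III treats networks with tree structure, and Section IV treats arbitrary networks. Section V applies the result to power networks. The longer proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $v^*$ for the conjugate transpose. For $\rho\ge0$, we let $\|x\|_\rho^2=\sum_i\rho_ix_i^2$, summed over the nodes where both vectors are defined. Products and inequalities of vectors are entrywise, and $\mathbf 1_S$ is the indicator of $S$. The symbol $\log$ means $\log_2$, and $C$ is an absolute constant that may change from line to line.

## II. Preliminaries

### A. Network Model

Let $L$ be the Laplacian of a connected undirected graph on $[n]$, $n\ge2$, with weights $w_{ij}\ge0$. As in [1], the node dynamics are $G(s)=\mathrm{diag}\{g_i(s)\}$, the coupling dynamics are $f(s)$, and
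$$T_{yu}(s)=\big(G^{-1}(s)+f(s)L\big)^{-1}.$$
We approximate $T_{yu}$ on a nonempty set of frequencies $\mathcal B\subset\mathbb C$.

**Assumption 1.** The function $f$ is finite on $\mathcal B$, and $f_0:=\inf_{\mathcal B}|f|>0$. There are *node sizes* $m_i>0$ and a constant $0<a\le1$ such that each $s\in\mathcal B$ admits a unit complex number $\zeta$ with
$$|g_i^{-1}(s)|\le m_i,\qquad \mathrm{Re}\big(\zeta g_i^{-1}(s)\big)\ge am_i\quad(i\in[n]),\qquad \mathrm{Re}\big(\zeta f(s)\big)\ge a|f(s)|.$$

This sector condition places no restriction on the ratios $m_i/m_j$. Section V verifies it for damped generators. With $M=\mathrm{diag}\{m_i\}$, we measure errors in the norm
$$\|X\|_{\mathcal B}=\sup_{s\in\mathcal B}\|M^{1/2}X(s)M^{1/2}\|,$$
which puts each node on its own per-unit scale. Our benchmark is
$$e_k=\inf\{\|T_{yu}-X\|_{\mathcal B}:\ \mathrm{rank}\,X(s)\le k\text{ for all }s\in\mathcal B\}.$$
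The competitor $X$ may use full knowledge of the dynamics and need not be a network.

### B. Coherent Partitions

For $\mathcal I\subseteq[n]$, let $\mathrm{Var}_{\mathcal I}(x)=\min_b\sum_{i\in\mathcal I}m_i(x_i-b)^2$. We call a partition $\mathcal I_1,\dots,\mathcal I_\ell$ of $[n]$ *$\lambda$-coherent* if
$$\lambda\sum_{j=1}^{\ell}\mathrm{Var}_{\mathcal I_j}(x)\le x^TLx\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$
Let $\lambda_j(L,M)$ be the $j$-th smallest eigenvalue of $M^{-1}L$. The vectors with zero weighted mean on every group form a subspace of codimension $\ell$. By the Courant–Fischer theorem, a partition into $k<n$ groups can therefore be $\lambda$-coherent only if $\lambda\le\lambda_{k+1}(L,M)$.

Given a $\lambda$-coherent partition, let $P=[\mathbf 1_{\mathcal I_1},\dots,\mathbf 1_{\mathcal I_\ell}]$. We aggregate the nodes by the harmonic sum used in [1]:
$$\hat g_j=\Big(\sum_{i\in\mathcal I_j}g_i^{-1}\Big)^{-1},\qquad \hat T(s)=P\big(\mathrm{diag}\{\hat g_j^{-1}(s)\}+f(s)\hat L\big)^{-1}P^T.\tag{2}$$
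The reduced Laplacian is defined by
$$z^T\hat Lz=\min_x\big\{x^TLx+\alpha\|x-Pz\|_m^2\big\},\qquad \alpha=\sqrt{\lambda/f_0}.\tag{3}$$
That is, node $i$ is joined to its aggregate node with weight $\alpha m_i$, and the original nodes are eliminated by Kron reduction. Hence $\hat L$ is a Laplacian with nonnegative weights [17]. The soft capacities of [18] are defined in the same way.

**Proposition 1.** *Under Assumption 1, every $\lambda$-coherent partition with $\lambda>0$ satisfies*
$$\|T_{yu}-\hat T\|_{\mathcal B}\le22a^{-3}\min\{1,(f_0\lambda)^{-1/2}\}.$$
*Moreover, $e_k\ge\big(1+f_0\lambda_{k+1}(L,M)\big)^{-1}$ for $1\le k<n$.*

The proof is in Appendix A. Our task is thus to find partitions with few groups and with coherence close to $\lambda_{k+1}(L,M)$.

## III. Model Reduction for Networks with Tree Structure

A *tree over $[n]$* is a finite rooted tree $\mathcal T$ with nonnegative edge weights, in which $1,\dots,n$ are among the leaves. All other nodes are auxiliary. Let $\mathcal E_{\mathcal T}$ be its Laplacian quadratic form, and define its Kron reduction by
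$$x^TL_{\mathcal T}x=\min\{\mathcal E_{\mathcal T}(z):z_i=x_i\text{ for }i\in[n]\}.$$
The two-block Laplacian of [1], with stronger weights inside the blocks than between them, has this form: its tree consists of two stars with joined centers.

We write $N_L(M,\lambda)$ for the number of eigenvalues of $M^{-1}L$ strictly below $\lambda$, and $N_{\mathcal T}(M,\lambda)$ for the same count with $L_{\mathcal T}$. Restriction to $[n]$ and energy-minimizing extension show that $N_{\mathcal T}(M,\lambda)$ is also the largest dimension of a subspace on which
$$\mathcal E_{\mathcal T}(z)-\lambda\sum_{i\in[n]}m_iz_i^2\tag{4}$$
is negative definite.

A depth-first traversal of $\mathcal T$ orders $[n]$. A *segment* is a set of consecutive nodes in this ordering. Let $\mathcal T[\mathcal I]$ be the smallest subtree containing $\mathcal I$. We call a segment *admissible* if $\lambda\mathrm{Var}_{\mathcal I}(z)\le\mathcal E_{\mathcal T[\mathcal I]}(z)$ for all $z$. Singletons are admissible.

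> **Algorithm 1: Segmentation**
>
> **Data:** A tree $\mathcal T$ over $[n]$, node sizes $M$, and a level $\lambda>0$.
>
> **Do:** Take the longest admissible segment that starts at the first unassigned node. Repeat until every node is assigned.
>
> **Result:** Segments $\mathcal I_1,\dots,\mathcal I_\ell$.

**Proposition 2.** *Algorithm 1 returns at most $6N_{\mathcal T}(M,\lambda)$ segments. If $L_{\mathcal T}\preceq L$, they form a $(\lambda/2)$-coherent partition.*

The proof is in Appendix B. When $L=L_{\mathcal T}$, the choice $\lambda=\lambda_{k+1}(L,M)$ gives at most $6k$ segments and loses only a factor of two, for every $M$.

## IV. Model Reduction for Arbitrary Networks

Proposition 2 does not require $L_{\mathcal T}$ to be close to $L$ as a matrix. It only requires a tree that lies below $L$ and has few small eigenvalues. Our main result is that such trees can be chosen before $M$ is known.

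### A. Trees that Preserve Eigenvalue Counts

**Theorem 3.** *Let $L$ be the Laplacian of a connected undirected graph on $n\ge2$ nodes, and let $0<\epsilon\le1$. There are $r=\lceil16\epsilon^{-1}\log n\rceil$ trees $\mathcal T_1,\dots,\mathcal T_r$ over $[n]$ and a number $1\le\kappa\le C\epsilon^{-2}\log^5n$ such that:*

1. *$L_{\mathcal T_j}\preceq L$ for every $j$. In particular, $N_L(M,\lambda)\le N_{\mathcal T_j}(M,\lambda)$.*
2. *For every positive diagonal $M$ and every $\lambda>0$,*
$$\frac1r\sum_{j=1}^rN_{\mathcal T_j}(M,\lambda/\kappa)\le(1+\epsilon)N_L(M,\lambda),\qquad \max_jN_{\mathcal T_j}(M,\lambda/\kappa)\le8(\log n)N_L(M,\lambda).$$

*Proof sketch.* We split the graph recursively along random level sets of electrical potentials. Nodes close to a level set are copied to both sides, and the energy of the cut is represented by ties to a node of the tree. The potentials are chosen so that the graph dominates these ties, which gives the first statement. Conversely, small eigenvalues of a tree yield disjointly supported test vectors. These return to the graph with their overlap bounded by the number of copies, which is close to one on average. Comparison with the diagonal of a spectral projector gives the second statement. Appendix C has the full proof. ∎

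*Remark.* A single tree cannot give the second statement with factor one and polylogarithmic $\kappa$. Concentrating $M$ on two nodes would show that it preserves all effective resistances within $\kappa$. On a cycle, effective resistance is within a factor of two of the path distance, and every tree distorts the latter by $\Omega(n)$ [19].

### B. Orderings that Serve All Node Dynamics

**Theorem 4.** *Let $L$ be the Laplacian of a connected undirected graph on $n\ge2$ nodes. There are $r=\lceil96\log n\rceil$ orderings of $[n]$ and a number $1\le\beta\le C\log^5n$, all depending only on $L$, with the following property. For every positive diagonal $M$ and every $1\le k<n$, the $j$-th ordering can be cut into $\ell_j$ segments that form a $\lambda_{k+1}(L,M)/\beta$-coherent partition, where*
$$\frac1r\sum_{j=1}^r\ell_j\le7k,\qquad \max_j\ell_j\le48k\log n.$$
*If the dynamics satisfy Assumption 1 with sizes $M$, each resulting reduced network satisfies*
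$$\|T_{yu}-\hat T\|_{\mathcal B}\le32a^{-3}\sqrt{\beta e_k}.\tag{5}$$

*Proof.* Take the trees of Theorem 3 with $\epsilon=1/6$, and their depth-first orderings. Put $\lambda=\lambda_{k+1}(L,M)$, so that $N_L(M,\lambda)\le k$. Run Algorithm 1 at level $\lambda/\kappa$. Proposition 2 gives the segment counts and the coherence, with $\beta=2\kappa$. Inequality (5) follows from Proposition 1, because
$$\min\Big\{1,\frac{\beta}{f_0\lambda}\Big\}\le\frac{2\beta}{1+f_0\lambda}\le2\beta e_k.\qquad∎$$

For fixed $a$, suppose that some rank-$k$ model has error $o(\log^{-5}n)$. Then one of the precomputed orderings gives a network of at most $7k$ aggregate nodes with error $o(1)$.

### C. Limits of Graph-based Clustering

The Fiedler ordering sorts the nodes by their entries in $v_2(L)$, the vector used for clustering in [1].

**Proposition 5.**

1. *Let $n\ge3$. For every partition into fewer than $n$ groups and every $\beta>0$, there is an $M$ for which the partition is not $\lambda_3(L,M)/\beta$-coherent.*
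2. *For arbitrarily large $n$, there are $L$ with simple $\lambda_2(L)$ and $M$ such that every $\lambda_3(L,M)/\beta$-coherent partition into at most $\sqrt n/3$ segments of the Fiedler ordering has $\beta\ge\sqrt n/60$.*
3. *For arbitrarily large $n$, there are $L$ and $k\le\sqrt n$ such that, with $M=I$, every $\lambda_{k+1}(L,I)/\beta$-coherent partition into at most $n^{3/4}$ groups has $\beta\ge(\log n)/160$.*

The proof is in Appendix D. Thus the orderings in Theorem 4 can be replaced neither by a fixed partition nor by the Fiedler ordering. A logarithmic loss remains even when the node sizes are known and the groups are arbitrary.

## V. Application: Power Networks with Changing Generation

The linearized frequency dynamics considered in [1] have $f(s)=1/s$ and
$$g_i^{-1}(s)=J_is+d_i+\frac{r_i^{-1}}{\tau_is+1},$$
with inertia $J_i\ge0$, damping $d_i>0$, droop gain $r_i^{-1}\ge0$ and turbine constant $\tau_i\ge0$. Let $\mathcal B=\{\mathrm j\omega:0<|\omega|\le\omega_0\}$, and set
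$$m_i=J_i\omega_0+d_i+r_i^{-1},\qquad b=\min_i d_i/m_i.$$
On $\mathcal B$, we have $|g_i^{-1}|\le m_i$ and $\mathrm{Re}\,g_i^{-1}\ge bm_i$. The choice $\zeta=\sqrt{1-b^2/9}+\mathrm j\,\mathrm{sign}(\omega)b/3$ verifies Assumption 1 with $a=b/3$ and $f_0=1/\omega_0$.

Changing the number of identical units online at a bus multiplies $g_i^{-1}$ by a positive constant, and leaves $a$ unchanged. For a fixed linearized network $L$, the same orderings and the same constant in (5) therefore cover all such generation patterns, however uneven. Changes of inertia or controller gains affect $a$, but they do not affect the orderings.

## VI. Conclusion

We have shown that the Laplacian of any connected undirected network determines $\mathcal O(\log n)$ orderings whose segments give nearly optimal coherent groups for all node sizes. Under a sector condition, these groups define reduced networks whose error is controlled by the best low-rank error. Two questions remain open. The necessary loss in coherence lies between $\log n$ and $\log^5n$. We also do not know whether a single ordering can serve all sizes with $\mathcal O(k)$ segments and polylogarithmic loss.

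## Appendix

### A. Proof of Proposition 1

Fix $s\in\mathcal B$, and put
$$A=M^{-1/2}LM^{-1/2},\quad A_\alpha=A(I+A/\alpha)^{-1},\quad Y=M^{-1}G^{-1},\quad Q=M^{1/2}P.$$
Let $\Pi$ be the orthogonal projector onto the range of $Q$. Then (1) reads $I-\Pi\preceq A/\lambda$, and (3) gives $\hat L=Q^TA_\alpha Q$. With $Z=Y+fA_\alpha$, the normalized transfer matrices are
$$R=M^{1/2}T_{yu}M^{1/2}=(Y+fA)^{-1},\qquad \hat R=M^{1/2}\hat TM^{1/2}=Q(Q^TZQ)^{-1}Q^T.$$
Assumption 1 gives $\|Y\|\le1$ and, for every $B\succeq0$,
$$|v^*(Y+fB)v|\ge a\big(\|v\|^2+|f|\,v^*Bv\big).\tag{6}$$
Hence $R$, $Z^{-1}$ and $\hat R$ exist and have norm at most $1/a$. This proves the upper bound when $\delta:=(f_0\lambda)^{-1/2}\ge1$. Assume $\delta<1$, and set $t=|f|\alpha\ge1/\delta$.

**Replacing $A$ by $A_\alpha$.** Since $fAR=I-YR$, we have $\|fAR\|\le2/a$. The same bound holds for $fA_\alpha Z^{-1}$ and $fZ^{-1}A_\alpha$. From $A-A_\alpha=A_\alpha A/\alpha$, we get
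$$\|Z^{-1}-R\|=\|Z^{-1}f(A-A_\alpha)R\|\le\frac4{a^2t}\le\frac{4\delta}{a^2}.$$

**Aggregating.** We use the Aubin–Nitsche duality argument. Let $\|v\|_\star^2=\|v\|^2+|f|v^*A_\alpha v$, so that $\|v\|_\star^2\le2t\|v\|^2$. Both $|v^*Zv'|$ and $|v^TZv'|$ are at most $\|v\|_\star\|v'\|_\star$.

For a unit vector $u$, put $x=Z^{-1}u$ and $\hat x=\hat Ru$. By (6), $\|x\|_\star\le1/a$. Write $x=y+A_\alpha x/\alpha$ with $y=(I+A/\alpha)^{-1}x$. Then $y^*Ay\le x^*A_\alpha x\le1/(a^2|f|)$. Since $|f|\lambda=t/\delta$,
$$\|(I-\Pi)x\|\le\frac1a\Big(\sqrt{\delta/t}+\frac2t\Big)\le\frac3a\sqrt{\delta/t},\qquad\text{so}\qquad \|(I-\Pi)x\|_\star^2\le\frac{18\delta}{a^2}.$$
We have $Q^TZ(x-\hat x)=0$. Together with (6), this gives $\|x-\hat x\|_\star\le a^{-1}\|(I-\Pi)x\|_\star$. For another unit vector $u'$ and $x'=Z^{-1}u'$, the symmetry $Z^T=Z$ yields
$$|u'^T(x-\hat x)|=|((I-\Pi)x')^TZ(x-\hat x)|\le18\delta/a^3.$$
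Adding the two errors proves the upper bound.

**The benchmark.** On the span $W$ of the first $k+1$ eigenvectors of $A$, we have $\|(Y+fA)v\|\le(1+|f|\lambda_{k+1})\|v\|$. Any matrix of rank at most $k$ annihilates a nonzero vector of $(Y+fA)W$. Its distance from $R$ is therefore at least $(1+|f|\lambda_{k+1})^{-1}$. Take the supremum over $s$. ∎

### B. Proof of Proposition 2

For a tree edge $e$, the nodes of $[n]$ below $e$ form a possibly empty segment $B_e$. Any two such segments are nested or disjoint. The edge belongs to $\mathcal T[\mathcal I]$ exactly when $\mathcal I$ meets both $B_e$ and its complement. A segment $\mathcal I$ must then straddle an end of $B_e$. Hence, for any family of disjoint segments, each edge lies in at most two of their subtrees. Summing the admissibility inequalities gives
$$\lambda\sum_j\mathrm{Var}_{\mathcal I_j}(z)\le2\mathcal E_{\mathcal T}(z).$$
Minimizing over the auxiliary values proves the coherence claim.

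For each odd $j<\ell$, let $\mathcal J_j$ be $\mathcal I_j$ together with the next node. These $\lfloor\ell/2\rfloor$ segments are disjoint and not admissible. Join two of them when their subtrees share an edge $e$. In that case, $B_e$ starts in one and ends in the other. Two joins cannot cross, because the sets $B_e$ are nested or disjoint. The graph of joins is thus outerplanar, and hence 3-colorable. We can therefore select $q\ge\lfloor\ell/2\rfloor/3$ of the segments with edge-disjoint subtrees.

For each selected segment, take $z^j$ violating admissibility, and extend it to $\mathcal T$ with zero difference across all other edges. Then $z^j$ is constant on the other selected segments. For $z=b_0\mathbf 1+\sum_jb_jz^j$,
$$\mathcal E_{\mathcal T}(z)=\sum_jb_j^2\mathcal E_{\mathcal T}(z^j)\le\lambda\sum_j\mathrm{Var}_{\mathcal J_j}(z)\le\lambda\sum_{i\in[n]}m_iz_i^2.$$
The first inequality is strict if some $b_j\ne0$ with $j\neq0$. The second is strict if only $b_0\ne0$. Thus $N_{\mathcal T}(M,\lambda)\ge q+1$, and $\ell\le6q+1\le6N_{\mathcal T}(M,\lambda)$. ∎

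### C. Proof of Theorem 3

For $\Omega\subseteq[n]$, let $L_\Omega$ and $\mathcal E_\Omega$ be the Laplacian and the quadratic form of the induced subgraph, which may be disconnected.

#### 1) Potentials and cuts

We begin with a form of the classical ground-state inequality.

**Lemma 6.** *If $h:\Omega\to[0,1]$ and $L_\Omega h\le\mu-\nu$ with $\mu,\nu\ge0$, then $\|x\|_\nu^2\le2\mathcal E_\Omega(x)+2\|x\|_\mu^2$ for all $x$.*

*Proof.* Put $y=2-h\in[1,2]$, so that $L_\Omega y\ge\nu-\mu$. We have
$$(x_i-x_j)^2-(y_i-y_j)\Big(\frac{x_i^2}{y_i}-\frac{x_j^2}{y_j}\Big)=y_iy_j\Big(\frac{x_i}{y_i}-\frac{x_j}{y_j}\Big)^2\ge0.$$
Summing over edges gives $\mathcal E_\Omega(x)\ge\sum_i(L_\Omega y)_ix_i^2/y_i\ge\frac12\|x\|_\nu^2-\|x\|_\mu^2$. ∎

Fix a width $0<\eta\le1/8$. The *cut* of $h:\Omega\to[0,1]$ at a threshold $\theta$ is defined as follows. Let $\psi_i$ be $(h_i-\theta)/\eta$ clipped to $[-1,1]$. The *shares*, *sides* and *load* of the cut are
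$$p_i^\pm=\sin^2\big(\tfrac\pi4(1\pm\psi_i)\big),\qquad \Omega^\pm=\{i:p_i^\pm>0\},\qquad \nu_i=3\eta\sum_{j\in\Omega}w_{ij}(\psi_i-\psi_j)^2.$$
Thus $p^++p^-=1$, and node $i$ lies on both sides exactly when $|h_i-\theta|<\eta$. Part (b) of the next lemma is a variant of the IMS localization formula.

**Lemma 7.**

*(a) If $\mu\ge0$ and either $L_\Omega h\le\mu$ or $-L_\Omega h\le\mu$, then $\|x\|_\nu^2\le24\big(\mathcal E_\Omega(x)+\|x\|_\mu^2\big)$ for all $x$.*

*(b) Let $W\subseteq\Omega$, let $\rho\ge0$ be a vector on $W$, and let $b\ge0$. Given $v^\pm$ on $W\cap\Omega^\pm$, define $v=\big(p^+(v^+)^2+p^-(v^-)^2\big)^{1/2}$ on $W$, omitting terms with zero share. Then*
$$\mathcal E_W(v)+\eta^{-1}\|v-b\|_\rho^2\le\sum_\pm\Big(\mathcal E_{W\cap\Omega^\pm}(v^\pm)+\eta^{-1}\|v^\pm-b\|^2_{p^\pm\rho+\nu}\Big).$$

*Proof.* (a) Replacing $(h,\theta)$ by $(1-h,1-\theta)$ preserves $\nu$, so assume $L_\Omega h\le\mu$. Define $\Phi$ by $\Phi(0)=0$ and
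$$\Phi'(t)=\tfrac12\big(1+\mathrm{clip}_{[-1,1]}((t-\theta)/\eta)\big).$$
This function is convex and maps $[0,1]$ into itself. Its derivative lies in $[0,1]$ and is $(2\eta)^{-1}$-Lipschitz. The standard inequality for smooth convex functions gives
$$\Phi(h_j)\ge\Phi(h_i)+\Phi'(h_i)(h_j-h_i)+\tfrac\eta4(\psi_i-\psi_j)^2.$$
Hence $L_\Omega\Phi(h)\le\mu-\nu/12$, and Lemma 6 applies.

(b) Let $F(x,y,\vartheta)=(px^2+qy^2)^{1/2}$, where $p=\sin^2\vartheta$, $q=\cos^2\vartheta$ and $0\le\vartheta\le\pi/2$. Then
$$F\,dF=px\,dx+qy\,dy+\sqrt{pq}\,(x+y)(x-y)\,d\vartheta.$$
Since $p^2x^2+q^2y^2+\frac12pq(x+y)^2\le F^2$, the Cauchy–Schwarz inequality gives
$$dF^2\le dx^2+dy^2+2(x-y)^2d\vartheta^2.\tag{7}$$
Along any line segment, $F$ is Lipschitz and (7) holds almost everywhere.

Now $v_i=F(v_i^+,v_i^-,\frac\pi4(1+\psi_i))$, and an undefined argument does not affect this value. Fix an edge $\{i,j\}$ in $W$. For this edge only, assign to an undefined $v^\pm$ its value at the other endpoint, or $b$ if it is undefined at both. Integrate (7) along the segment between the two triples, using $(x-y)^2\le2(x-b)^2+2(y-b)^2$ at its ends and $\pi^2/4\le3$. This gives
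$$(v_i-v_j)^2\le\sum_{\pm:\ i,j\in\Omega^\pm}(v_i^\pm-v_j^\pm)^2+3(\psi_i-\psi_j)^2\sum_\pm\ \sum_{l\in\{i,j\}\cap\Omega^\pm}(v_l^\pm-b)^2.$$
Multiply by $w_{ij}$ and sum over the edges. Finally, $b\ge0$ and the reverse triangle inequality give $(v_i-b)^2\le\sum_\pm p_i^\pm(v_i^\pm-b)^2$, which accounts for $\rho$. ∎

The next lemma supplies a balanced cut whose load the graph can carry. Its proof uses Maz'ya's dyadic truncation.

**Lemma 8.** *If $N=|\Omega|\ge2$, there are $h:\Omega\to[0,1]$ and $\mu\ge0$ such that*

1. *$-L_\Omega h\le\mu$;*
2. *$\min_b\|x-b\|_\mu^2\le2^{12}\mathcal E_\Omega(x)$ for all $x$;*
3. *each of $\{h=1\}$ and $\{h\le1/2\}$ contains at least $N/32$ nodes.*

*Proof.* If no component has more than $3N/4$ nodes, some union of components has between $N/4$ and $3N/4$ nodes. Take its indicator as $h$, with $\mu=0$.

Otherwise, call $\Lambda>0$ *feasible* if some $S\subseteq\Omega$ with $|S|>3N/4$ satisfies
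$$\Lambda\min_b\sum_{i\in S}(x_i-b)^2\le32\,\mathcal E_\Omega(x)\qquad\text{for all }x.\tag{8}$$
Small values are feasible, using the largest component. Large values are not, since $|S|\ge2$. Fix a feasible $\Lambda$, with its set $S$, such that $2\Lambda$ is not feasible.

Starting from $\chi=0$, we grow a function $\chi:\Omega\to[0,1]$ with support $Z$, maintaining
$$|\{\chi=1\}|\ge|Z|/8,\qquad \mathcal E_\Omega(\chi)\le2\Lambda|Z|.\tag{9}$$
While $|Z|<N/4$, inequality (8) at level $2\Lambda$ fails on $R=\Omega\setminus Z$ for some $x$. Subtract a median of $x$ on $R$, and take the positive or the negative part. This gives $v\ge0$ that is positive on at most half of $R$ and satisfies
$$2\Lambda\sum_{i\in R}v_i^2>32\,\mathcal E_\Omega(v).\tag{10}$$

For $j\in\mathbb Z$, let $n_j=|\{i\in R:v_i>2^j\}|$, and let $\chi_j$ be $2^{-j}v-1$ clipped to $[0,1]$. Then
$$\sum_j4^j\mathcal E_\Omega(\chi_j)\le\mathcal E_\Omega(v),\qquad X:=\sum_j4^jn_j\ge\frac14\sum_{i\in R}v_i^2.$$
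The indices with $n_{j+1}<n_j/8$ contribute at most $X/8$ to $\sum_j4^jn_{j+1}=X/4$. The sum of $4^jn_j$ over the other indices is therefore at least $X/8$. By (10), one of these other indices has $n_j>0$ and $\mathcal E_\Omega(\chi_j)\le2\Lambda n_j$. Replace $\chi$ by $\max(\chi,\chi_j)$. The energy of a maximum is at most the sum of the energies, so (9) is preserved. The support gains $n_j\le|R|/2$ nodes.

The process stops with $N/4\le|Z|\le5N/8$. Put $B=S\setminus Z$, so that $|B|\ge N/8$, and let $\mu=128\Lambda\mathbf 1_B$. Property 2 follows from (8).

Let $h$ minimize $\mathcal E_\Omega(h)+\|h\|_\mu^2$ among the functions with values in $[0,1]$ that equal one on $\{\chi=1\}$. Comparison with $\chi$ gives $\sum_{i\in B}h_i^2\le N/64$. So at least $N/16$ nodes of $B$ have $h_i\le1/2$, which together with (9) proves property 3. Where $h_i<1$, optimality gives $(L_\Omega h)_i+\mu_ih_i\ge0$. Where $h_i=1$, we have $(L_\Omega h)_i\ge0$. This proves property 1. ∎

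#### 2) Construction of one tree

Set
$$D=\lceil32\ln n\rceil,\qquad \eta=\frac{\epsilon}{8000D},\qquad \gamma=\frac1{64D}.$$
A *piece* $(\Omega,\rho,t)$ consists of a nonempty set $\Omega\subseteq[n]$, a vector $\rho\ge0$ of *ties* on $\Omega$, and a tree node $t$.

> **Algorithm 2: Random tree**
>
> Start with a root $t_0$ and the piece $([n],0,t_0)$. Process each piece $(\Omega,\rho,t)$ as follows, with independent random thresholds.
>
> If $\Omega=\{i\}$, attach a leaf to $t$ with weight $\rho_i/\eta$. This leaf is a *copy* of $i$. Otherwise:
>
> 1. Take $h$ from Lemma 8 and cut it at a uniform $\theta\in[5/8,7/8]$. Denote the sides by $\Omega^\pm$, the shares by $p^\pm$, and the load by $\nu$.
> 2. Take $\varphi:\Omega\to[0,1]$ with
> $$L_\Omega\varphi=\gamma\rho(1-\varphi)-\nu\varphi.\tag{11}$$
> Cut it at a uniform $\theta'\in[3/8,5/8]$. Denote the plus side by $H$, the minus side by $K$, the shares by $q^\pm$, and the load by $\sigma$.
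> 3. Put $\rho^H=q^+\rho+\sigma$ on $H$ and $\rho^K=q^-\rho+\sigma$ on $K$. Attach a new node $t'$ to $t$ with weight $2\eta^{-1}\sum_{i\in K}\rho_i^K$.
> 4. The children of the piece are the nonempty ones among
> $$(H\cap\Omega^\pm,\ p^\pm\rho^H+\nu,\ t),\qquad (K\cap\Omega^\pm,\ 2p^\pm\rho^K+\nu,\ t').$$

A solution of (11) exists. Indeed, (11) is the optimality condition for $\mathcal E_\Omega(\varphi)+\gamma\|1-\varphi\|_\rho^2+\|\varphi\|_\nu^2$, and clipping a minimizer to $[0,1]$ does not increase this function.

Since $\Omega^+\subseteq\{h>1/2\}$ and $\Omega^-\subseteq\{h<1\}$, each child has at most $\frac{31}{32}|\Omega|$ nodes. The recursion thus ends by depth $D$.

Let $c_i\ge1$ be the number of copies of $i$, and let $\bar c=\max_ic_i$. For a copy $y$ of $i$, let $\pi_y$ be the product of the shares that $i$ received on the way to $y$. These numbers sum to one over the copies of $i$.

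#### 3) From the graph to the tree

**Claim A.** *For each $x\in\mathbb R^n$, there is $z$ on the tree that equals $x_i$ at every copy of $i$ and satisfies $\mathcal E_{\mathcal T}(z)\le C\eta^{-1}D^2\bar c\;x^TLx$.*

*Proof.* Set $z_{t_0}=0$. For a node $t'$ created in step 3, let $z_{t'}$ minimize $\|x-z_{t'}\|_\nu$. For each piece, define $\Psi=\|x-z_t\|_\rho^2$ and $E=\mathcal E_\Omega(x)$.

Consider a piece with $|\Omega|\ge2$. Lemmas 7(a) and 8 give
$$\|x-z_{t'}\|_\nu^2\le CE.\tag{12}$$
We have $\varphi>1/4$ on $H$ and $1-\varphi>1/4$ on $K$. Using (11), apply Lemma 6 to $\varphi$ and to $1-\varphi$, and Lemma 7(a) to $\varphi$. For every $v$, this yields
$$\begin{aligned}\|v\|^2_{\nu\mathbf 1_H}&\le8\big(\mathcal E_\Omega(v)+\gamma\|v\|_\rho^2\big),\\ \gamma\|v\|^2_{\rho\mathbf 1_K}&\le8\big(\mathcal E_\Omega(v)+\|v\|_\nu^2\big),\\ \|v\|_\sigma^2&\le24\big(\mathcal E_\Omega(v)+\min\{\gamma\|v\|_\rho^2,\|v\|_\nu^2\}\big).\end{aligned}\tag{13}$$

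Let $\Psi_H$ and $\Psi_K$ be the sums of $\Psi$ over the children tied to $t$ and to $t'$, respectively. Put $X=\|x-z_t\|^2_{\rho^K}$. The shares sum to one, so (13) with $v=x-z_t$ gives
$$\Psi_H+X\le\Psi+2\|v\|_\sigma^2+2\|v\|^2_{\nu\mathbf 1_H}\le(1+1/D)\Psi+64E.$$
With $v=x-z_{t'}$, inequalities (12) and (13) give
$$2\|v\|^2_{\rho^K}\le\Psi_K\le2\|v\|^2_{\rho\mathbf 1_K}+2\|v\|_\sigma^2+2\|v\|_\nu^2\le CDE.$$
Let $F$ be $\eta$ times the energy of the edge created by the piece. Then $F=2(z_t-z_{t'})^2\sum_i\rho^K_i\le4X+2\Psi_K$, and therefore
$$F+4(\Psi_H+\Psi_K)\le4(1+1/D)\Psi+CDE.$$
This also holds for a singleton piece, which has no children and has $F=\Psi$.

Let $F_d$ and $\Psi_d$ be the sums over the pieces at depth $d$. A node of the graph lies in at most $\bar c$ such pieces, since each leads to a different copy. Hence
$$F_d+4\Psi_{d+1}\le4(1+1/D)\Psi_d+CD\bar c\;x^TLx.$$
Multiply by $(1+1/D)^{D-d}\in[1,e]$ and sum over $0\le d\le D$. The terms $\Psi_d$ telescope and $\Psi_0=0$, which proves the claim. ∎

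#### 4) From the tree to the graph

**Claim B.** *For $z\ge0$ on the tree, define $x_i=\big(\sum_y\pi_yz_y^2\big)^{1/2}$, summing over the copies $y$ of $i$. Then $x^TLx\le\mathcal E_{\mathcal T}(z)$.*

*Proof.* For each piece, define $v$ on $\Omega$ by the same formula, using only the copies and shares from that piece onward. We show by induction that
$$\mathcal E_\Omega(v)+\eta^{-1}\|v-z_t\|_\rho^2$$
is at most the energy of the edges created by the piece and its descendants. For a singleton, equality holds.

Otherwise, apply Lemma 7(b) to the first cut twice: on $H$ with ties $\rho^H$ and $b=z_t$, and on $K$ with ties $2\rho^K$ and $b=z_{t'}$. This produces $v^H$ and $v^K$ such that
$$\mathcal E_H(v^H)+\eta^{-1}\|v^H-z_t\|^2_{\rho^H}+\mathcal E_K(v^K)+2\eta^{-1}\|v^K-z_{t'}\|^2_{\rho^K}$$
is at most the energy created by the children and their descendants. The last term plus the energy of the edge $\{t,t'\}$ is at least $\eta^{-1}\|v^K-z_t\|^2_{\rho^K}$. Lemma 7(b) for the second cut, on $\Omega$ with ties $\rho$ and $b=z_t$, completes the induction. The initial piece gives the claim. ∎

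#### 5) The number of copies

A node of a piece passes to at most four children. It passes to more than one with probability at most $16\eta$, because each threshold is uniform on an interval of length $1/4$. Given the thresholds, the children evolve independently. Induction on the remaining depth therefore gives $\mathbb E\,2^{c_i}\le s_D$, where
$$s_0=2,\qquad s_{j+1}=s_j+16\eta(s_j^4-s_j).$$
While $s_j\le3$, we have $s_{j+1}\le(1+416\eta)s_j$. Hence $s_D\le2e^{416\eta D}\le2^{1+\epsilon/8}<3$.

Run Algorithm 2 independently $r$ times, with copy counts $c_i^{(j)}$. Markov's inequality gives
$$\mathbb P\Big(\sum_{j=1}^r(c_i^{(j)}-1)>\epsilon r/4\Big)\le2^{-\epsilon r/8}\le n^{-2}.$$
With probability at least $1-1/n$, all nodes $i$ thus satisfy
$$\frac1r\sum_jc_i^{(j)}\le1+\frac\epsilon4,\qquad \max_jc_i^{(j)}\le1+\frac{\epsilon r}4\le c_*:=6\log n.\tag{14}$$

Fix such an outcome. In each tree, identify $i$ with a copy of largest $\pi_y$, so that $\pi_y\ge1/c_*$, and regard the other copies as auxiliary. Divide all tree weights by $\kappa_0=C\eta^{-1}D^2c_*$, with $C\geq1$ from Claim A. Then $L_{\mathcal T_j}\preceq L$, which is the first statement of the theorem.

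#### 6) Counting eigenvalues

Put $\kappa=4\kappa_0c_*/\epsilon\le C\epsilon^{-2}\log^5n$. Fix $M$, $\lambda$ and one of the rescaled trees $\mathcal T$. Let $B$ be the matrix of the form (4) at level $\lambda/\kappa$.

We first find disjointly supported negative vectors. Among the remaining tree nodes, choose a deepest one whose remaining descendants, including itself, index a principal submatrix of $B$ that is not positive semidefinite. Record a vector $z$ supported there with $z^TBz<0$, and remove these descendants. Repeat while possible, say $q$ times.

Deleting only the $q$ chosen nodes from $B$ leaves a block-diagonal matrix. Its blocks come from the then remaining subtrees of their children and from the final remainder, and they are all positive semidefinite. Hence $N_{\mathcal T}(M,\lambda/\kappa)\le q$. The recorded vectors have disjoint supports. Taking absolute values does not increase their energy, so we may assume that they are nonnegative.

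Apply Claim B to each recorded $z$. The resulting $x$ satisfies $x_i^2\ge z_i^2/c_*$, and so
$$x^TLx\le\kappa_0\mathcal E_{\mathcal T}(z)<\frac{\kappa_0\lambda}{\kappa}\sum_im_iz_i^2\le\frac{\epsilon\lambda}4\,x^TMx.\tag{15}$$
Moreover, $x_i\ne0$ requires $z$ to be nonzero at a copy of $i$. Node $i$ therefore lies in the supports of at most $c_i$ of these $q$ vectors.

Let $\Pi$ be the spectral projector of $M^{-1/2}LM^{-1/2}$ onto the eigenvalues below $\lambda$, so that $\sum_i\Pi_{ii}=N_L(M,\lambda)$. As in [7], we use its diagonal as a measure on the nodes. By (15), the unit vector $v$ proportional to $M^{1/2}x$ has $\|(I-\Pi)v\|^2<\epsilon/4$. The largest eigenvalue of a positive semidefinite matrix is at most its trace, so
$$1-\frac\epsilon4\le v^T\Pi v\le\sum_{i:\,x_i\ne0}\Pi_{ii}.$$
Summing over the $q$ vectors gives
$$N_{\mathcal T}(M,\lambda/\kappa)\le\frac1{1-\epsilon/4}\sum_ic_i\Pi_{ii}.$$
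The projector $\Pi$ does not depend on the tree. Both bounds in the second statement now follow from (14), because $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$ and $c_*/(1-\epsilon/4)\le8\log n$. ∎

### D. Proof of Proposition 5

**Fixed partitions.** Let $i\ne j$ belong to one group. Set $m_i=m_j=1$, and let the other sizes tend to zero. Applying Courant–Fischer on $\{x:x_i=x_j=0\}$ shows that $\lambda_3(L,M)\to\infty$. The variance of that group remains at least $(x_i-x_j)^2/2$, so the level $\lambda$ in (1) stays bounded.

**The Fiedler ordering.** Take two unit-weight paths with $N=q^2$ nodes each, where $q\ge2$, so that $n=2q^2$. Join corresponding nodes by rungs of weight $10/N^2$. The second eigenvalue of the path is $4\sin^2(\pi/2N)<20/N^2$. Hence $\lambda_2(L)$ is simple, and its eigenvector is constant on each rung and strictly monotone along the paths. The two ends of each rung are consecutive in the Fiedler ordering.

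Give size one to the ends of the first $q$ rungs, and a small size to all other nodes. Deleting the rungs bounds $\lambda_3(L,M)$ below by the second eigenvalue of one path with these sizes. As the small size tends to zero, this eigenvalue tends to $4\sin^2(\pi/2q)\ge4/q^2$. We can therefore arrange $\lambda_3(L,M)\ge1/q^2$.

Let $x=1$ on one path and $x=-1$ on the other, so that $x^TLx=40/q^2$. A partition into at most $\sqrt n/3\le q/2$ segments leaves at least $q/2$ of the first $q$ rungs unsplit. Each contributes at least $2$ to the total variance. Thus (1) requires $q\le40\beta$, which implies $\beta\ge\sqrt n/60$.

**The logarithmic loss.** Take the unit-weight hypercube $\{\pm1\}^d$ with $d$ divisible by $10$. Its eigenvalues are $2j$, with multiplicity $\binom dj$. For $k=\sum_{j\le d/10}\binom dj\le2^{0.47d}\le\sqrt n$, we have $\lambda_{k+1}\ge d/5$.

Let $X$ be a uniform node, and let $J$ be its group in a partition with at most $n^{3/4}$ groups. The conditional entropies satisfy
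$$\sum_iH(X_i\mid J)\ge H(X\mid J)\ge d/4,$$
so $H(X_i\mid J)\ge1/4$ for some $i$. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$, which is the standard deviation of the corresponding $\pm1$ variable. Jensen's inequality then gives $\mathbb E\,\mathrm{Var}(X_i\mid J)\ge1/16$.

The $i$-th coordinate function thus has total within-group variance at least $n/16$, and its energy is $2n$. Inequality (1) requires $\frac{d}{5\beta}\cdot\frac n{16}\le2n$, that is, $\beta\ge d/160$. ∎
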